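\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{What Perfect Predictions Are Worth in\\ Multistage Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multistage problem, an auxiliary covariate can be useless for predicting the uncertain quantities and still be valuable, because it indicates when information will arrive. We ask how much is lost by using covariates only to make predictions. For the problem of selling an asset over $T$ periods, we show that a decision maker who receives the exact conditional distribution of all prices in every period loses a factor of $(1+o(1))\ln T$ in the worst case. If the future predictions are also predicted, the factor is $(1+o(1))\ln\ln T$, and each further order of prediction takes one more logarithm. These bounds are attained with one point prediction per period and order. We extend the law, with the same leading constant, to all multistage allocation problems with concave rewards and a fixed number of resources, under arbitrary dependence and a first moment assumption. For these problems, the number of nested predictions needed for any fixed relative accuracy is $\log^*T$, up to an additive constant.
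\end{abstract}

\section{Introduction}
Data-driven decisions are often made in two steps. A machine learning (ML) model turns auxiliary covariates, $X$, into a prediction of the uncertain quantities, $Y$, and an optimization model turns the prediction into a decision. When there is one decision to make, this division of labor costs nothing, provided the prediction is the conditional distribution of $Y$ given $X$. In particular, a covariate that does not change the prediction can be discarded.

This is no longer true when there are several decisions. Suppose an asset can be sold for $5/8$ today, for $1/2$ tomorrow, or on the third day for a price that is $0$ or $1$ with equal probability. Independently of that price, with probability $1/2$, a report will reveal it tomorrow morning. The optimal expected revenue is $5/8$. Now add a covariate that says today whether the report will appear. The conditional distribution of the prices is unchanged on every day, yet the optimal expected revenue rises to $11/16$. The covariate predicts tomorrow's \emph{prediction}. In the same way, a covariate may predict only the predictions of predictions, and so on.

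In this paper, we determine how large this effect can be at every level of the hierarchy. Equivalently, we determine how well one can prescribe from perfect predictions.

\subsection{Multistage Allocation with Auxiliary Covariates}
We use the information model of \citet{bm2019}. Before the decision at time $t=1,\ldots,T$, we observe an uncertain quantity $Y_t$ and covariates $X_t$. Both take values in Euclidean spaces and are unaffected by our decisions. We write $\F_t=\sigma(X_0,\ldots,X_t,Y_1,\ldots,Y_t)$ and $\E_t=\E[\,\cdot\,|\F_t]$. The dependence over time is arbitrary; their Markov conditions hold once the history is appended to the covariates.

There are $m$ divisible resources, and we have one unit of each. Consuming $z_t\in[0,1]^m$ at time $t$ earns the reward $g_t(z_t;Y_t)$, which we abbreviate to $g_t(z_t)$. A \emph{plan} is an adapted sequence $z=(z_1,\ldots,z_T)$ in $[0,1]^m$, and it is \emph{feasible} if $\sum_t z_{i,t}\le1$ for each resource $i$. The problem is
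\begin{equation}\label{eq:main}
v^*=\sup_{z\text{ feasible}}L(z),\qquad L(z)=\E\sum_{t=1}^T g_t(z_t).
\end{equation}

\begin{assumption}[Concave rewards]\label{as:concave}
Each $g_t(z;y)$ is nonnegative, Borel in $y$, and continuous and concave in $z$. In addition, $\E\max_z g_t(z;Y_t)<\infty$.
\end{assumption}

This covers, for example, network revenue management with divisible requests and fractional online matching. The simplest case is the \emph{selling problem}, in which $m=1$ and $g_t(z;Y_t)=Y_tz$ for a price $Y_t\ge0$. A feasible plan is then a randomized stopping time, so $v^*=\sup_\tau\E Y_\tau$. Throughout, stopping times take values in $\{1,\ldots,T,\infty\}$, and $Y_\infty=0$.

\subsection{Related Work}
\citet{bk2020} turn ML methods into weights on the training data that estimate the conditional distribution of $Y$. \citet{bm2019} apply such weights at every stage of a dynamic program; see also \citet{bms2023} and \citet{ph2024}. Their recursion reweights future covariates as well as future uncertainties, so it implicitly makes predictions of all orders. We ask how much of this is needed. For some problems ordinary predictions already give a constant factor, as in the inventory policies of \citet{levi2007}.

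Iterated predictions are classical in probability. The prediction process is due to \citet{knight1975} and \citet{aldous1981}, and the higher orders correspond to the ranks of \citet{hk1984}. \citet{bbp2021} show that processes whose prediction processes have the same law can have different optimal stopping values. These results are qualitative. To our knowledge, the worst-case ratio was known only when no predictions are available. It is then $T$ for arbitrary nonnegative prices (see \citealp{hill1992}), and $\ln K$ to leading order for prices in $[1,K]$ \citep{elyaniv2001}. Restricted access to the distribution is also studied by \citet{amani2026}, for mixture models and from a computational point of view.

The order of a prediction is the depth to which conditional expectations are nested. Iterative methods for optimal stopping increase this depth step by step \citep{ks2006,cg2007}. \citet{chengoldberg2018} prove that depth $k$ gives additive error $1/(k+1)$ for payoffs in $[0,1]$, whatever the horizon. Their bounds on the relative error require control of a second moment. \citet{cetin2025} obtain additive error $\epsilon T$ for normalized packing problems, with a number of simulations per decision that does not depend on $T$. We consider relative error without any normalization, and we find that the depth must then grow with the horizon.

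Our upper bounds build on known tools. For the selling problem, we iterate the multiplicative dual of \citet{jamshidian2007} (see also \citealp{cg2007}). One step of the analysis is the prophet inequality of \citet{hill1983} after a change of numeraire, implemented by a one-way trading rule in the style of \citet{elyaniv2001}. For several resources, we use the exponential prices of online packing \citep{aap1993,bn2009} and the averaging of multiplicative weights methods \citep{pst1995}. The main new ingredient is the construction behind the lower bound.

\subsection{Contributions and Structure}
Let $\ln^{(r)}$ denote the logarithm iterated $r$ times, and let $\log^*T=\min\{r\ge0:\ln^{(r)}T\le1\}$. Section \ref{sec:approach} defines predictions of order $r$ and the worst-case factor lost by relying on them. Our results are as follows.
\begin{enumerate}
\item In Section \ref{sec:selling}, we show that for the selling problem with prices in $[1,K]$, this factor lies between $\ell-4\ln\ell-9$ and $\ell+2$, where $\ell=\ln^{(r)}\min\{T,\ln K\}$. The lower bound exhibits a single covariate that changes no prediction of order $r$ and multiplies the optimal value by this much. The upper bound uses only point predictions and is stable under prediction errors.
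\item In Section \ref{sec:general}, we show that for all problems of the form (\ref{eq:main}), the factor is at most $(1+o(1))(\ln^{(r)}T+\ln m)$. For fixed $m$ and $r$, it is therefore asymptotic to $\ln^{(r)}T$.
\item In Section \ref{sec:near}, we show that order $\log^*T+O(\epsilon^{-2}\ln(2m/\epsilon))$ suffices for a factor of $1+\epsilon$, and that order $\log^*T-4$ is necessary even for a factor of $2$.
\end{enumerate}
Some structure is needed for such results. Appendix \ref{app:buy} shows that if an asset must be bought instead of sold, no order below $T-1$ guarantees any finite factor.

\section{Approach}\label{sec:approach}
We separate the predictor, who sees the covariates and knows their distribution, from the decision maker, who sees only what the predictor reports.

\begin{definition}[Predictions]
Let $\Pi^0_t=Y_t$. For $r\ge1$, the \emph{prediction of order $r$} at time $t$, denoted $\Pi^r_t$, is the conditional distribution of $(\Pi^{r-1}_1,\ldots,\Pi^{r-1}_T)$ given $\F_t$.
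\end{definition}

Each $\Pi_t^r$ takes values in a Polish space, so the recursion is well defined. The first order prediction, $\Pi^1_t$, is a perfect probabilistic forecast of the whole path of $Y$.

\begin{definition}[Rules and their price]
A \emph{rule of order $r$} is a feasible plan in which each $z_t$ is a Borel function of $(\Pi^r_1,\ldots,\Pi^r_t)$. These functions may depend on the reward functions, but not on the distribution of $(X,Y)$. The \emph{price of order $r$} for a class of problems is the infimum of the numbers $R$ such that, for any reward functions in the class, some rule $z$ of order $r$ satisfies $v^*\le R\,L(z)$ for every distribution in the class.
\end{definition}

\begin{definition}[Invisible covariates]
An additional covariate $J$ is \emph{invisible to order $r$} if replacing each $\F_t$ by $\F_t\vee\sigma(J)$ leaves $\Pi^r_1,\ldots,\Pi^r_T$ almost surely unchanged.
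\end{definition}

Two consequences of these definitions are used repeatedly.
\begin{enumerate}
\item Since $\Pi^{r-1}_t$ is known at time $t$, it can be read off from $\Pi^r_t$. A rule of one order is thus a rule of every higher order. We say a random variable $G\ge0$ has order $r$ if it is a fixed Borel function of $(\Pi^r_1,\ldots,\Pi^r_T)$. In that case $\E_tG$ is a fixed Borel function of $\Pi_t^{r+1}$. Hence rules of order $r$ include all rules built from $Y$ with conditional expectations nested $r$ deep.
\item Suppose $J$ is invisible to order $r$, and let $v$ and $v'$ be the optimal values without and with $J$. A rule of order $r$ makes the same decisions in both cases, so it earns at most $v$. The price of order $r$ is therefore at least $v'/v$. This remains true for rules that are randomized or tailored to the distribution.
\end{enumerate}

We verify invisibility with the following device.

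\begin{definition}[Chains]
A \emph{chain of length $r$} for $J$ is a sequence of $\sigma$-fields $\sigma(Y_1,\ldots,Y_T)\subset\HH_0\subset\cdots\subset\HH_r$ such that, for all $q<r$, all $t$, and all bounded $\HH_q$-measurable $\xi$,
\begin{equation}\label{eq:chain}
\E[\xi\,|\,\F_t\vee\sigma(J)]=\E[\xi\,|\,\F_t],\quad\text{and this variable is $\HH_{q+1}$-measurable.}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:chain}
On a finite probability space, a covariate with a chain of length $r$ is invisible to order $r$.
\end{lemma}
\begin{proof}
We show by induction that $(\Pi^q_1,\ldots,\Pi^q_T)$ is $\HH_q$-measurable and is the same with and without $J$. This holds for $q=0$. If it holds for some $q<r$, we apply (\ref{eq:chain}) to the indicator of each of the finitely many values of $(\Pi^q_1,\ldots,\Pi^q_T)$. These conditional probabilities determine $\Pi^{q+1}_t$.
\end{proof}

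\subsection{Notation}
Table \ref{tbl:notation} collects the recurring symbols. For a nonnegative vector $A$, we write $|A|$ for the sum of its entries. Superscripts $q$ and $r$ on random variables are indices.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$\Pi^r_t$ & Prediction of order $r$ at time $t$\\
$z_t$ & Resources consumed at time $t$\\
$u_t$ & Cumulative consumption $z_1+\cdots+z_t$, with $u_0=0$\\
$L(z)$ & Expected reward of the plan $z$, feasible or not\\
\hline
$\Gamma_r^{\rm sell}(T,K)$ & Price of order $r$ for the selling problem with $Y_t\in[1,K]$\\
$\Gamma_r^{\rm sell}(T,\infty)$ & The same, with arbitrary integrable $Y_t\ge0$\\
$\Gamma_r(T,m)$ & Price of order $r$ for problem (\ref{eq:main}) under Assumption \ref{as:concave}\\
\hline
\end{tabular}
\caption{Recurring symbols.}\label{tbl:notation}
\end{table}

\section{The Selling Problem}\label{sec:selling}
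Our main result determines the price of every order, uniformly in the horizon and in the range of the prices.

\begin{theorem}\label{thm:selling}
Let $r\ge1$ and $1<K\le\infty$, and suppose $\ell=\ln^{(r)}\min\{T,\ln K\}$ is defined and at least $1$. Then
\[
\ell-4\ln\ell-9\;\le\;\Gamma^{\rm sell}_r(T,K)\;\le\;\ell+2.
\]
The same bounds hold for the largest factor by which a covariate invisible to order $r$ can increase the optimal value.
\end{theorem}

For unrestricted prices, the factor $T$ that is lost without predictions falls to $\ln T$ with perfect forecasts, and to $\ln\ln T$ with forecasts of forecasts. At order one, the rule we give uses only the conditional mean of $Y_1+\cdots+Y_T$. To leading order, the full joint distribution of the prices therefore improves nothing in the worst case, whereas a second point prediction, of order two, gives an exponential improvement. The hard instances have a very wide range of prices, and the term $\ln K$ shows that they must.

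\subsection{A Rule Based on Point Predictions}\label{sec:rule}
The rule maintains a plan $z^q$, a prediction target $G^q$, and a constant $R_q$. It starts from
\begin{equation}\label{eq:start1}
z^0_t=1/T,\qquad G^0=Y_1+\cdots+Y_T,\qquad R_0=T.
\end{equation}
If the prices lie in $[1,K]$ and $1+\ln K<T$, it starts instead from
\begin{equation}\label{eq:start2}
z^0_t=\frac{\ind\{t=1\}+\ln(Y^*_t/Y^*_{t-1})}{R_0},\qquad G^0=Y^*_T,\qquad R_0=1+\ln K,
\end{equation}
where $Y^*_t=\max\{Y_1,\ldots,Y_t\}$ and $Y^*_0=1$. For $q=1,\ldots,r$, let $\hat U^q_t$ be an $\F_t$-measurable point prediction of $G^{q-1}$. With the convention $0/0=0$, we set
\begin{equation}\label{eq:rule}
\begin{aligned}
U^q_t&=\max\{\hat U^q_t,Y_t\}, & R_q&=1+\ln R_{q-1},\\
\rho^q_0&=1/R_{q-1}, & \rho^q_t&=\max\{\rho^q_{t-1},Y_t/U^q_t\},\\
G^q&=\rho^q_T\,G^{q-1}, & z^q_t&=\bigl(z^{q-1}_t+\ln(\rho^q_t/\rho^q_{t-1})\bigr)/R_q.
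\end{aligned}
\end{equation}
Thus we sell a little more whenever the price reaches a new record relative to the prediction. Since $\rho_t^q\le1$, we have $\sum_tz^q_t\le(1+\ln R_{q-1})/R_q=1$ by induction, so every $z^q$ is feasible.

\begin{proposition}\label{prop:rule}
Let $\Delta=\max_{q\le r,\,t\le T}|\hat U^q_t-\E_tG^{q-1}|$. Then
\[
v^*\le R_r\,L(z^r)+(r+1)\,\E\Delta.
\]
\end{proposition}

The predictions may come from any regression method. For instance, if $X_t$ includes the history, we can take $\hat U^q_t$ to be the average of $G^{q-1}$ over the training paths under the weight functions of \citet{bm2019}. The proposition then holds conditionally on the training data. The rule needs $r$ scalar regressions per period and solves no dynamic program.

\begin{proof}
We use the inequality $b\ln(b/a)\ge b-a$ for $b\ge a>0$. Both starting points satisfy $G^0\ge\max_tY_t$ and $R_0L(z^0)\ge\E G^0$. For (\ref{eq:start2}), the latter follows from $Y_1\ge1$ and $Y_t\ln(Y_t^*/Y^*_{t-1})\ge Y_t^*-Y^*_{t-1}$.

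First, we show by induction that $\E_tG^q\ge Y_t-\Delta$ for all $t$. This is clear for $q=0$. If it holds for $q-1$, then $|U^q_t-\E_tG^{q-1}|\le\Delta$, and so
\[
\E_tG^q\ge\rho^q_t\,\E_tG^{q-1}\ge\rho^q_tU^q_t-\Delta\ge Y_t-\Delta.
\]
For any feasible $z$, it follows that $L(z)\le\E\sum_tz_t\E_tG^r+\E\Delta\le\E G^r+\E\Delta$. Therefore,
\begin{equation}\label{eq:dual}
v^*\le\E G^r+\E\Delta.
\end{equation}

Second, whenever $\rho^q_t>\rho^q_{t-1}$, we have $Y_t=\rho^q_tU^q_t$. Hence, for all $t$,
\[
Y_t\ln(\rho^q_t/\rho^q_{t-1})\ge U^q_t(\rho^q_t-\rho^q_{t-1})\ge(\E_tG^{q-1}-\Delta)(\rho^q_t-\rho^q_{t-1}).
\]
The increments of $\rho^q$ are adapted. Summing over $t$ and taking expectations gives
\[
R_qL(z^q)\ge L(z^{q-1})+\E G^q-\E G^{q-1}/R_{q-1}-\E\Delta.
\]
So $d_q=\E G^q-R_qL(z^q)$ satisfies $d_0\le0$ and $d_q\le d_{q-1}/R_{q-1}+\E\Delta$. As $R_{q-1}\ge1$, we obtain $d_r\le r\,\E\Delta$, and (\ref{eq:dual}) completes the proof.
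\end{proof}

\subsection{Invisible Covariates}
The lower bound rests on a transformation that hides a covariate from one more order of prediction, while almost preserving its value.

\begin{definition}
An \emph{$(r,n,M)$-example} is a selling problem with $n$ periods on a finite probability space, together with a covariate $J$ that has a chain of length $r$. The prices must have the form $Y_j=y_jB_j$, where $y_j\in(0,M]$ is a constant and $B_j\in\{0,1\}$. We write $v$ and $v'$ for the optimal values without and with $J$.
\end{definition}

Every filtration on a finite space is generated by finite-valued covariates, so we may specify the filtration directly.

\begin{lemma}[Lifting]\label{lem:lift}
Given an $(r,n,M)$-example and an integer $k\ge M$, let $\tilde n=nk$. There is an $(r+1,\tilde n,(\tilde n+1)^{\tilde n})$-example whose values satisfy
\[
\tilde v'\ge v'\qquad\text{and}\qquad\tilde v\le v+2M/k.
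\]
\end{lemma}

The idea is to turn the old prices into information. The new prices form a bubble that is independent of the old example. Each old period becomes a block of $k$ periods, and $B_j$ now determines whether we receive a tip about the period of block $j$ in which the bubble would peak. Selling in block $j$ is worth about $y_j$ with a tip and $y_j/k$ without one. If the peak is in another block, the tip is a decoy. The decoys prevent us from learning which block is the right one, so we can act on only one tip, just as we could accept only one of the old prices.

\begin{proof}
\emph{Construction.} Divide $\{1,\ldots,\tilde n\}$ into consecutive blocks $I_1,\ldots,I_n$ of length $k$, and let $j(t)$ be the index of the block containing $t$. Let $\omega$ denote the outcome of the old example. Take $D$ and $C=(C_1,\ldots,C_n)$ so that $\omega,D,C_1,\ldots,C_n$ are independent, $C_j$ is uniform on $I_j$, and $D\in\{1,\ldots,\tilde n\}$ has $P(D\ge t)=(\tilde n+1)^{1-t}$. With $\pi_t=P(D=t)$, we have
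\begin{equation}\label{eq:pi}
\pi_t\ge(\tilde n+1)^{-\tilde n},\qquad P(D>t)\le\pi_t/\tilde n.
\end{equation}
Define the tips $S=(S_1,\ldots,S_n)$ by $S_j=D$ if $D\in I_j$, and $S_j=C_j$ otherwise. For $t\in I_j$, let
\[
\tilde y_t=\frac{y_j}{k\pi_t},\qquad\tilde Y_t=\tilde y_t\ind\{D\ge t\},\qquad
\tilde\F_t=\F_j\vee\sigma\bigl(B_1S_1,\ldots,B_jS_j,\min\{D,t\}\bigr).
\]
The new prices are adapted, and $\tilde y_t\le(\tilde n+1)^{\tilde n}$ by (\ref{eq:pi}). The covariate $J$ is unchanged.

\emph{The chain.} Let $\HH_0,\ldots,\HH_r$ be the old chain, let $\HH_{-1}$ be trivial, and put $\G=\sigma(D,S)$. We claim that $\tilde\HH_q=\G\vee\HH_{q-1}$, for $q=0,\ldots,r+1$, is a chain. The new prices are $\tilde\HH_0$-measurable. Fix $q\le r$ and $t\in I_j$. By linearity, it suffices to check (\ref{eq:chain}) for $\xi=\xi_1\xi_2$, where $\xi_1$ is $\HH_{q-1}$-measurable and $\xi_2$ is $\G$-measurable. The vector $(B_1,\ldots,B_j)$ is $\F_j$-measurable and $\G$ is independent of $\omega$, so
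\[
\E[\xi\,|\,\tilde\F_t]=\E[\xi_1\,|\,\F_j]\cdot\sum_{b\in\{0,1\}^j}\ind\{(B_1,\ldots,B_j)=b\}\,
\E\bigl[\xi_2\,\big|\,b_1S_1,\ldots,b_jS_j,\min\{D,t\}\bigr].
\]
The same formula holds with $J$ added to $\tilde\F_t$ and to $\F_j$. The first factor is unaffected by $J$ and is $\HH_q$-measurable: it is constant if $q=0$, and otherwise the old chain applies. The second factor is the same in both formulas, and it is $\G\vee\HH_0$-measurable because $B_i=Y_i/y_i$. The product is therefore unaffected by $J$ and is $\tilde\HH_{q+1}$-measurable.

\emph{The value with $J$.} Let $\tau$ be an optimal stopping time for the old example with $J$. In the new example, sell at time $S_j$ if $\tau=j$ and $B_j=1$. This is a stopping time, because $\F_j$ and $B_jS_j$ are known from the first period of block $j$. Counting only the outcomes in which the sale occurs at time $D$, we get
\[
\tilde v'\ge\sum_{j=1}^n\sum_{t\in I_j}\tilde y_t\,\pi_t\,P(\tau=j,B_j=1)=\sum_{j=1}^ny_jP(\tau=j,B_j=1)=v'.
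\]

\emph{The value without $J$.} Let $\tilde\tau$ be any stopping time for $(\tilde\F_t)$. On $\{D\ge t\}$, the variable $\min\{D,t\}$ is constant. So for each $t\in I_j$, there is a set $E_t$ of pairs $(\omega,c)$, with $c\in I_1\times\cdots\times I_n$, such that
\[
\{\tilde\tau=t,\ D\ge t\}=\{(\omega,S)\in E_t,\ D\ge t\},
\]
and membership in $E_t$ depends only on the $\F_j$-atom of $\omega$ and on $B_1(\omega)c_1,\ldots,B_j(\omega)c_j$. Both properties survive if we replace $E_t$ by $E_t\setminus\bigcup_{s<t}E_s$, so we may assume the sets are disjoint. We have
\[
\E\tilde Y_{\tilde\tau}\le\sum_t\tilde y_tP\bigl((\omega,S)\in E_t,\ D=t\bigr)+\sum_t\tilde y_tP(D>t).
\]
By (\ref{eq:pi}), the second sum is at most $M/k$. For $t\in I_j$, the law of $(\omega,S)$ given $D=t$ equals the law of $(\omega,C)$ given $C_j=t$. The first sum therefore equals
\[
\sum_ty_{j(t)}\,P\bigl((\omega,C)\in E_t,\ C_{j(t)}=t\bigr).
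\]
We split each probability according to the value of $B_{j(t)}$. The event $\{(\omega,C)\in E_t,\ B_{j(t)}=0\}$ does not involve $C_{j(t)}$, so it is independent of $C_{j(t)}$. These terms contribute at most $(M/k)\sum_tP((\omega,C)\in E_t)\le M/k$. The terms with $B_{j(t)}=1$ contribute at most
\begin{equation}\label{eq:old}
\E\sum_tY_{j(t)}\ind\{(\omega,C)\in E_t\}.
\end{equation}
For fixed $c$, let $\tau_c(\omega)=j(t)$ if $(\omega,c)\in E_t$, and $\tau_c(\omega)=\infty$ if there is no such $t$. This is a stopping time for $(\F_j)$. Since $C$ is independent of $\omega$, (\ref{eq:old}) is an average of the numbers $\E Y_{\tau_c}\le v$. Adding the three bounds gives $\tilde v\le v+2M/k$.
\end{proof}

Theorem \ref{thm:selling} follows by lifting a classical instance $r$ times.

\begin{proof}[Proof of Theorem \ref{thm:selling}]
For the upper bound, take $\hat U^q_t=\E_tG^{q-1}$ in (\ref{eq:rule}). By induction, $z^q$ and $G^q$ have order $q$, and Proposition \ref{prop:rule} gives $\Gamma_r^{\rm sell}(T,K)\le R_r$. Let $\ell_q=\ln^{(q)}\min\{T,\ln K\}$, so that $R_0\le\ell_0+2$. If $R_{q-1}\le\ell_{q-1}+2$ and $q\le r$, then $\ell_{q-1}\ge e$, and $R_q\le1+\ell_q+\ln(1+2/e)\le\ell_q+2$. Hence $R_r\le\ell+2$.

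For the lower bound, let $h=\lfloor\ell-4\ln\ell-4\rfloor$. We may assume $h\ge2$, since otherwise the bound is trivial. Let $n_0=h^2+1$ and $y_j=e^{(j-1)/h}$. Let $J\in\{1,\ldots,n_0\}$ satisfy $P(J\ge j)=1/y_j$, and put $B_j=\ind\{J\ge j\}$ and $\F_j=\sigma(B_1,\ldots,B_j)$. This is a $(0,n_0,e^h)$-example. Its prices form a martingale, so $v=1$. If $J$ is known, we can sell at time $J$, so
\[
v'\ge\E y_J=1+\sum_{j=2}^{n_0}\frac{y_j-y_{j-1}}{y_j}=1+h^2(1-e^{-1/h})\ge h.
\]

We now apply Lemma \ref{lem:lift} $r$ times, and write $n_q$ for the horizon after $q$ applications. The first application uses $k=\lceil he^h\rceil$, and application $q+1$ uses $k=(n_q+1)^{n_q+1}$. Thus
\[
n_1=(h^2+1)\lceil he^h\rceil\ge75,\qquad n_{q+1}=n_q(n_q+1)^{n_q+1}.
\]
The result is an $(r,n_r,(n_r+1)^{n_r})$-example with
\[
v'\ge h,\qquad v\le1+\frac2h+\sum_{q\ge1}\frac{2}{n_q+1}\le1+\frac2h+\frac4{n_1}\le1+\frac3h.
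\]

Next, we bound its size. Let $f(n)=4n\ln n$. Since $n_q\ge75$, we have $n_{q+1}\le n_q^{2n_q}$, and so $f(n_{q+1})\le n_{q+1}^2\le e^{f(n_q)}$. Also, $n_1\le2h^3e^h$ and $\ln n_1\le3h$, which gives
\[
\ln f(n_1)\le h+4\ln h+4\le\ell.
\]
Hence $n_q\le f(n_q)\le\exp^{(q)}(\ell)$ for all $q\ge1$, where $\exp^{(q)}$ is the iterated exponential. In particular, $n_r\le T$ and $n_{r+1}\le K$.

Finally, we extend the horizon to $T$ by adding periods with price $0$ and no new information, and we replace every price $Y_t$ by $1+hY_t$. The chain is unaffected, so $J$ is invisible to order $r$ by Lemma \ref{lem:chain}. The new prices lie in $[1,K]$, because $1+h(n_r+1)^{n_r}\le n_{r+1}$. The optimal value is at least $h^2$ with $J$ and at most $h+4$ without it. The ratio is at least $h-4\ge\ell-4\ln\ell-9$. Both assertions of the theorem now follow from the second observation in Section \ref{sec:approach}.
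\end{proof}

\section{General Allocation Problems}\label{sec:general}
We now show that concave rewards and additional resources do not change the leading dependence on the horizon.

\begin{theorem}\label{thm:general}
Suppose Assumption \ref{as:concave} holds, $r\ge1$, and $\ell=\ln^{(r)}T$ is defined and at least $1$. With $\lambda=\ell+\ln m$,
\[
\ell-4\ln\ell-9\;\le\;\Gamma_r(T,m)\;\le\;\lambda+3\ln\lambda+13.
\]
In particular, $\Gamma_r(T,m)/\ln^{(r)}T\to1$ as $T\to\infty$, for fixed $r$ and $m$.
\end{theorem}

The argument of Section \ref{sec:rule} does not apply directly. Marginal rewards can be unbounded, so no predicted quantity need dominate them. We instead predict a quantity that dominates the total reward still available, and we use it both to set the scale of the resource prices and to pay for overspending.

\begin{definition}[Covers]
An integrable random variable $G\ge0$ is a \emph{cover} if, for every feasible plan $z$ and every stopping time $\tau$,
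\[
\E\sum_{t=\tau}^Tg_t(z_t)\le\E\bigl[G\,\ind\{\tau\le T\}\bigr].
\]
\end{definition}

Taking $\tau=1$ shows that $v^*\le\E G$ for every cover. The proof of Theorem \ref{thm:general} uses two lemmas. The first produces a cover, together with a plan that may overspend.

\begin{lemma}\label{lem:pass}
Let $\gamma>0$, and let $A\in\R^m_+$ be an integrable random vector of order $q$. There are a plan $z$ and a random variable $\Sigma\ge0$, both of order $q+1$, with the following properties. If $A'_i=A_ie^{\gamma u_{i,T}}$, then $\Sigma+|A'|$ is a cover, and
\begin{equation}\label{eq:pass}
L(z)\ge\E\Sigma+\frac{\E|A'|-\E|A|}{\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
For $t=1,\ldots,T$, let $z_t$ be the maximizer of smallest Euclidean norm of
\[
g_t(\zeta)-\frac1\gamma\sum_{i=1}^m(\E_tA_i)\,e^{\gamma(u_{i,t-1}+\zeta_i)}\quad\text{over }\zeta\in[0,1]^m.
\]
This is a Borel function of $(\Pi_1^{q+1},\ldots,\Pi_t^{q+1})$. Define $p_{i,t}=(\E_tA_i)e^{\gamma u_{i,t}}$ and $\sigma_t=g_t(z_t)-p_t\cdot z_t$. Since $g_t$ is concave and $p_t$ is the gradient of the subtracted term at $z_t$, optimality gives
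\begin{equation}\label{eq:foc}
g_t(\zeta)\le\sigma_t+p_t\cdot\zeta\quad\text{for all }\zeta\in[0,1]^m.
\end{equation}
In particular, $\sigma_t\ge g_t(0)\ge0$. Let $\Sigma=\sum_t\sigma_t$. All of these variables are integrable, because $u_{i,T}\le T$.

We have $p_t\le\E_tA'$ componentwise. For a feasible plan $z^*$ and a stopping time $\tau$, the vector $z_t^*\ind\{t\ge\tau\}$ is $\F_t$-measurable, so (\ref{eq:foc}) yields
\[
\E\sum_{t=\tau}^Tg_t(z^*_t)\le\E\sum_{t=\tau}^T(\sigma_t+A'\cdot z^*_t)\le\E\bigl[(\Sigma+|A'|)\ind\{\tau\le T\}\bigr].
\]
Thus $\Sigma+|A'|$ is a cover. Finally,
\[
L(z)-\E\Sigma=\sum_{i}\E\Bigl[A_i\sum_te^{\gamma u_{i,t}}z_{i,t}\Bigr]\ge\sum_i\E\Bigl[A_i\int_0^{u_{i,T}}e^{\gamma s}\,ds\Bigr]=\frac{\E|A'|-\E|A|}{\gamma}.\qedhere
\]
\end{proof}

The second lemma bounds the cost of restoring feasibility. The \emph{truncation} of a plan follows it until the first period in which some $u_{i,t}$ would exceed $1$, and consumes nothing from that period on. It is feasible and has the same order as the plan.

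\begin{lemma}\label{lem:truncate}
If $G$ is a cover, then truncating a plan $z$ reduces its expected reward by at most
\[
2\sum_{i=1}^m\E\bigl[G\,u_{i,T}\,\ind\{u_{i,T}>1\}\bigr].
\]
\end{lemma}
\begin{proof}
Let $\tau_0=1$. Let $\tau_{j+1}$ be the first $t$ such that $\sum_{s=\tau_j}^tz_{i,s}>1$ for some $i$, or $\infty$ if there is none. These are stopping times, and they increase strictly while they are finite, because $z_t\in[0,1]^m$. The restriction of $z$ to the periods $\tau_j\le t<\tau_{j+1}$ is a feasible plan, so the expected reward of $z$ in these periods is at most $\E[G\ind\{\tau_j\le T\}]$. The truncation keeps the periods before $\tau_1$. It therefore loses at most $\E[G\nu]$, where $\nu$ is the number of $j\ge1$ with $\tau_j\le T$.

For each such $j$, more than one unit of some resource is consumed in the periods $\tau_{j-1}\le t\le\tau_j$. Every period belongs to at most two of these intervals. So resource $i$ accounts for at most $2u_{i,T}$ values of $j$, and for none unless $u_{i,T}>1$.
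\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The lower bound follows from Theorem \ref{thm:selling}, since the rewards may ignore all but one resource. For the upper bound, we construct a rule $z^q$ and a cover $G^q$, both of order $q$, and a constant $R_q\ge1$, such that
\begin{equation}\label{eq:invariant}
\E G^q\le R_q\,L(z^q).
\end{equation}
This implies $\Gamma_q(T,m)\le R_q$. For $q=0$, let $G^0=\sum_t\max_\zeta g_t(\zeta)$, let $z_t^0$ be $1/T$ times the smallest-norm maximizer of $g_t$, and let $R_0=T$. Then $G^0$ is a cover, and (\ref{eq:invariant}) follows from concavity and $g_t(0)\ge0$.

Suppose (\ref{eq:invariant}) holds for $q$, and write $G=G^q$ and $R=R_q$. Let $\kappa=\ln(mR)$ and $\gamma=\kappa+2\ln(\kappa+1)+5$. Since $\gamma\le3\kappa+5$, we have $2\gamma(\gamma+2)\le70(\kappa+1)^2\le e^5(\kappa+1)^2$, that is,
\begin{equation}\label{eq:gamma}
2mRe^{-\gamma}\le\frac{1}{\gamma(\gamma+2)}.
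\end{equation}
Apply Lemma \ref{lem:pass} with $A_i=G/(mR)$ for all $i$. Let $G^{q+1}=\Sigma+|A'|$, and let $z'$ be the truncation of the resulting plan. Since $s\le e^{\gamma(s-1)}$ for $s\ge1$,
\[
G\,u_{i,T}\ind\{u_{i,T}>1\}\le Ge^{\gamma(u_{i,T}-1)}=mRe^{-\gamma}A'_i.
\]
Combining (\ref{eq:pass}), Lemma \ref{lem:truncate}, and (\ref{eq:gamma}), we obtain
\[
\gamma L(z')\ge\gamma\,\E\Sigma+\E|A'|-\frac{\E G}{R}-\frac{\E|A'|}{\gamma+2}\ge\frac{\gamma+1}{\gamma+2}\,\E G^{q+1}-L(z^q).
\]
By concavity, the rule $z^{q+1}=(\gamma z'+z^q)/(\gamma+1)$ satisfies (\ref{eq:invariant}) with
\begin{equation}\label{eq:recursion}
R_{q+1}=\gamma+2=\kappa+2\ln(\kappa+1)+7.
\end{equation}

It remains to solve this recursion. With $\ell_q=\ln^{(q)}T$, we claim that
\begin{equation}\label{eq:crude}
R_q\le16(1+\ln m)\,\ell_q\quad\text{whenever }\ell_q\ge1.
\end{equation}
This holds for $q=0$. If it holds for $q$ and $\ell_{q+1}\ge1$, then
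\begin{equation}\label{eq:kappa}
\kappa\le\ell_{q+1}+\ln m+\ln\bigl(16(1+\ln m)\bigr).
\end{equation}
So $R_{q+1}\le2\kappa+8\le2\ell_{q+1}+4\ln m+14$, which proves (\ref{eq:crude}) for $q+1$. In the last step, where $q+1=r$, (\ref{eq:kappa}) gives $\kappa\le\lambda+\ln(16\lambda)$ and hence $\kappa+1\le5\lambda$. Substituting in (\ref{eq:recursion}) gives $R_r\le\lambda+3\ln\lambda+13$.
\end{proof}

\section{Near-Optimal Prescriptions}\label{sec:near}
Dynamic programming solves (\ref{eq:main}) exactly with predictions of order $T-1$. In this section, we determine the order needed to solve it approximately. Let $r^*(T,m,\epsilon)$ be the least $r$ for which $\Gamma_r(T,m)\le1+\epsilon$.

\begin{theorem}\label{thm:near}
Suppose Assumption \ref{as:concave} holds. There is an absolute constant $c$ such that, for all $T\ge2$, $m\ge1$, and $\epsilon\in(0,1]$,
\[
\log^*T-4\;\le\;r^*(T,m,\epsilon)\;\le\;\log^*T+\frac{c}{\epsilon^2}\ln\frac{2m}{\epsilon}.
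\]
\end{theorem}

The horizon and the accuracy contribute additively. The first $\log^*T$ orders find the scale of the future rewards, and the remaining orders solve the problem at that scale. The lower bound shows that the horizon-free depth of \citet{chengoldberg2018} cannot be retained for the relative error of a stopping rule under a first moment assumption alone, by any formula that nests conditional expectations of the payoffs.

\begin{proof}
The lower bound is trivial if $\log^*T\le4$. Otherwise, let $r=\log^*T-4\ge1$. Then $\ln^{(r)}T>\exp^{(3)}(1)>10^6$, and Theorem \ref{thm:general} gives $\Gamma_r(T,m)>2$.

For the upper bound, let $r_0=\log^*T-1$, so that $1<\ln^{(r_0)}T\le e$. By (\ref{eq:invariant}) and (\ref{eq:crude}), there is a cover $G$ of order $r_0$ with $\E G\le Rv^*$, where $R=44(1+\ln m)$. Set
\[
\gamma=\frac\epsilon3,\qquad k=\Bigl\lceil\frac{2}{\gamma^2}\ln\frac{12mR}{\gamma}\Bigr\rceil,\qquad\beta=\gamma^2k\ge2.
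\]
Let $A^0_i=G/(mR)$ for all $i$. For $q=1,\ldots,k$, apply Lemma \ref{lem:pass} to the vector $e^{-\gamma}A^{q-1}$, and denote the output by $z^q$, $\Sigma^q$, and $A^q$. These have order $r_0+q$. Writing $\alpha_q=\E|A^q|$, we have $\alpha_0\le v^*$ and
\[
v^*\le\E\Sigma^q+\alpha_q,\qquad L(z^q)\ge\E\Sigma^q+\frac{\alpha_q-e^{-\gamma}\alpha_{q-1}}{\gamma}.
\]
Summing over $q$ and using $(1-e^{-\gamma})/\gamma\ge1-\gamma/2$, we find
\[
\sum_{q=1}^kL(z^q)\ge k\Bigl(1-\frac\gamma2\Bigr)v^*+\frac{e^{-\gamma}}{\gamma}(\alpha_k-\alpha_0).
\]
Let $\bar z=\sum_qz^q/(k(1+\gamma))$. By concavity, $g_t(0)\ge0$, and $1/(\gamma k)=\gamma/\beta\le\gamma/2$,
\begin{equation}\label{eq:average}
L(\bar z)\ge\frac{1}{k(1+\gamma)}\sum_{q=1}^kL(z^q)\ge\frac{1-\gamma}{1+\gamma}\,v^*+\frac{\gamma e^{-\gamma}}{\beta(1+\gamma)}\,\alpha_k.
\end{equation}

We show that the last term pays for truncating $\bar z$. Let $\bar u_i=\sum_t\bar z_{i,t}$. Multiplying the $k$ updates gives
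\[
A^k_i=\frac{G}{mR}\exp\Bigl(\gamma k\bigl((1+\gamma)\bar u_i-1\bigr)\Bigr).
\]
If $\bar u_i>1$, the exponent is at least $\beta\bar u_i$, and $e^{\beta\bar u_i}\ge e^\beta\bar u_i$. By Lemma \ref{lem:truncate}, truncation therefore loses at most $2mRe^{-\beta}\alpha_k$. Since $\beta\le e^{\beta/2}$, the choice of $k$ implies
\[
2mR\,\beta e^{-\beta}\le2mR\,e^{-\beta/2}\le\frac\gamma6\le\frac{\gamma e^{-\gamma}}{1+\gamma}.
\]
By (\ref{eq:average}), the truncation of $\bar z$ is a rule of order $r_0+k$ that earns at least $v^*(1-\gamma)/(1+\gamma)\ge v^*/(1+\epsilon)$.
\end{proof}

\section{Conclusion}
We have measured what is lost when covariates reach a multistage allocation problem only through predictions. For a fixed number of resources, the worst-case factor is $\ln T$ with perfect forecasts, each further order of prediction takes a logarithm, and about $\log^*T$ orders are necessary and sufficient for near-optimality. One consequence concerns the design of weight functions. Selecting covariates by their power to predict $Y$, which is harmless in a single stage, can discard all but a vanishing fraction of the attainable reward, even with unlimited data.

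Several questions remain. We do not know whether the term $\ln m$ in Theorem \ref{thm:general} is necessary, and we make no claim that the dependence on $\epsilon$ in Theorem \ref{thm:near} is sharp. Our lower bounds concern the order of the predictions, not the number of samples or the running time. Finally, the proofs for general allocation problems average plans, so they do not cover integer decisions.

\begin{thebibliography}{99}
\bibitem[Aldous(1981)]{aldous1981} Aldous D (1981) Weak convergence and the general theory of processes. Unpublished monograph, University of California, Berkeley
\bibitem[AmaniHamedani et~al.(2026)]{amani2026} AmaniHamedani A, Aouad A, I\c{s}{\i}k S, Kesselheim T, Saberi A (2026) Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829
\bibitem[Awerbuch et~al.(1993)]{aap1993} Awerbuch B, Azar Y, Plotkin S (1993) Throughput-competitive on-line routing. In: Proceedings of the 34th Symposium on Foundations of Computer Science
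\bibitem[Bartl et~al.(2021)]{bbp2021} Bartl D, Beiglb\"ock M, Pammer G (2021) The Wasserstein space of stochastic processes. arXiv:2104.14245
\bibitem[Bertsimas and Kallus(2020)]{bk2020} Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. Management Science 66(3)
\bibitem[Bertsimas and McCord(2019)]{bm2019} Bertsimas D, McCord C (2019) From predictions to prescriptions in multistage optimization problems. arXiv:1904.11637
\bibitem[Bertsimas et~al.(2023)]{bms2023} Bertsimas D, McCord C, Sturt B (2023) Dynamic optimization with side information. European Journal of Operational Research 304(2)
\bibitem[Buchbinder and Naor(2009)]{bn2009} Buchbinder N, Naor J (2009) Online primal-dual algorithms for covering and packing. Mathematics of Operations Research 34(2)
\bibitem[Cetin et~al.(2025)]{cetin2025} Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing with general correlations. arXiv preprint
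\bibitem[Chen and Glasserman(2007)]{cg2007} Chen N, Glasserman P (2007) Additive and multiplicative duals for American option pricing. Finance and Stochastics 11(2)
\bibitem[Chen and Goldberg(2018)]{chengoldberg2018} Chen Y, Goldberg DA (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227
\bibitem[El-Yaniv et~al.(2001)]{elyaniv2001} El-Yaniv R, Fiat A, Karp RM, Turpin G (2001) Optimal search and one-way trading online algorithms. Algorithmica 30(1)
\bibitem[Hill and Kertz(1983)]{hill1983} Hill TP, Kertz RP (1983) Stop rule inequalities for uniformly bounded sequences of random variables. Transactions of the American Mathematical Society 278(1)
\bibitem[Hill and Kertz(1992)]{hill1992} Hill TP, Kertz RP (1992) A survey of prophet inequalities in optimal stopping theory. Contemporary Mathematics 125
\bibitem[Hoover and Keisler(1984)]{hk1984} Hoover DN, Keisler HJ (1984) Adapted probability distributions. Transactions of the American Mathematical Society 286(1)
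\bibitem[Jamshidian(2007)]{jamshidian2007} Jamshidian F (2007) The duality of optimal exercise and domineering claims: a Doob--Meyer decomposition approach to the Snell envelope. Stochastics 79(1--2)
\bibitem[Knight(1975)]{knight1975} Knight FB (1975) A predictive view of continuous time processes. Annals of Probability 3(4)
\bibitem[Kolodko and Schoenmakers(2006)]{ks2006} Kolodko A, Schoenmakers J (2006) Iterative construction of the optimal Bermudan stopping time. Finance and Stochastics 10(1)
\bibitem[Levi et~al.(2007)]{levi2007} Levi R, P\'al M, Roundy RO, Shmoys DB (2007) Approximation algorithms for stochastic inventory control models. Mathematics of Operations Research 32(2)
\bibitem[Park and Hanasusanto(2024)]{ph2024} Park H, Hanasusanto GA (2024) Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299
\bibitem[Plotkin et~al.(1995)]{pst1995} Plotkin SA, Shmoys DB, Tardos \'E (1995) Fast approximation algorithms for fractional packing and covering problems. Mathematics of Operations Research 20(2)
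\end{thebibliography}

\appendix
\section{Buying Instead of Selling}\label{app:buy}
In the buying problem, we minimize $\E Y_\tau$ over stopping times $\tau\le T$. The following variation on the usual examples that separate the orders (cf.\ \citealp{hk1984,bbp2021}) shows that Theorem \ref{thm:selling} has no counterpart for this problem.

\begin{proposition}
For every $T\ge2$ and $\eta>0$, there is a buying problem with prices in $[0,1]$ and positive optimal cost in which a covariate invisible to order $T-2$ reduces the optimal cost to at most $\eta$ times its value.
\end{proposition}
\begin{proof}
Let $B_2,\ldots,B_T$ be independent bits with $P(B_t=0)=\delta_t$. Bit $B_t$ is seen at time $t$, and if it equals $1$, the next bit is seen as well. That is, $\F_1$ is trivial, $\F_t=\sigma(B_2,\ldots,B_t,B_tB_{t+1})$ for $2\le t<T$, and $\F_T$ contains all the bits. Let $J=B_2$ and $Y_T=1-B_T$. The other prices are constants, chosen below.

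The $\sigma$-fields $\HH_q=\sigma(B_{T-q},\ldots,B_T)$, for $q\le T-2$, form a chain. Indeed, let $\xi$ be a function of $B_k,\ldots,B_T$ with $k\ge3$. If $t\le k-2$, then $\xi$ is independent of $\F_t\vee\sigma(J)$. If $t\ge k-1$, then $J$ is $\F_t$-measurable, and $\E_t\xi$ is a function of $B_{k-1},\ldots,B_T$. By Lemma \ref{lem:chain}, $J$ is invisible to order $T-2$.

For $t\ge2$, let $a_t$ and $b_t$ be the expected optimal costs from time $t$, given $B_t=1$ and $B_t=0$ respectively. Let $a_1$ and $b_1$ be the optimal costs with and without $J$. Then $a_T=0$ and $b_T=1$. For $t<T$, choose $Y_t=(1-\delta_{t+1})a_{t+1}+\delta_{t+1}b_{t+1}$. Backward induction gives
\[
b_t=Y_t,\qquad a_t=(1-\delta_{t+1})a_{t+1}+\delta_{t+1}b_t,\qquad 0<a_t<b_t.
\]
The ratios $\theta_t=a_t/b_t$ therefore satisfy $\theta_{T-1}=\delta_T$ and $\theta_t\le\theta_{t+1}/\delta_{t+1}+\delta_{t+1}$. Choosing $\delta_t=\sqrt{\theta_t}$ for $2\le t<T$, we obtain $\theta_{t-1}\le2\sqrt{\theta_t}$. Hence $\theta_1\to0$ as $\delta_T\to0$.
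\end{proof}

\end{document}
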